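# The Query/Hit Model with One Extra Symbol of Memory: Aperiodic Optima and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Query/Hit (Q/H) hypothesis testing, a tester sees only the times at which chosen patterns of length $m$ occur in a stream. For Markov sources of order at most $m$, the best static query sequence is known to be a cycle of bounded length. This paper shows that the memory condition is sharp for every $m$. For any fixed prior with positive weight on the first hypothesis, sources of order $m+1$ are constructed over a large finite alphabet for which a Sturmian query sequence is optimal among static sequences and no eventually periodic sequence is. For rational sources of order $m+1$ over a fixed large alphabet, it is undecidable whether repeating a single query is exactly optimal, against either static or adaptive competitors. The sources are irreducible, and for $m=1$ all their transition probabilities are positive. In the other direction, for any Markov sources with positive transition probabilities, some sequence of period $L$ comes within $O(1/L)$ of the best static error exponent.

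## I. Introduction

The Q/H model of Shariatnasab, Rini, Shirani and Iyengar [1] describes testing without access to raw data. Alice observes a stream drawn from one of two sources. Bob names a pattern of length $m$, Alice reports when it next occurs, and the exchange repeats. Bob seeks the largest Type II error exponent per unit of stream time.

The main theorem of [1] solves the static version of this problem for $\ell$-step Markov sources with $\ell\le m$. Each hit then reveals the state of the source, and the optimal query sequence is a cycle through distinct patterns. For sources with longer memory, such as the behavioral data that motivate the model, [1] uses a greedy heuristic. It is natural to ask whether the exact solution extends to such sources, perhaps with longer cycles. We show that it fails once the memory exceeds the query length by one symbol.

*a) Relevant Works.* Controlled sensing with Markovian observations and non-uniform costs is treated in [2]. Optimal Kalman sensor schedules can be approximated by periodic ones [3]. Sturmian and related balanced sequences are optimal in lattice models [4], [5], queueing [6], matrix products [7] and scalar filtering [8]. Undecidability is known for probabilistic automata [9], planning under partial observation [10] and the capacity of channels with memory [11].

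In [9]–[11], the controller's input drives a hidden state. Here Bob cannot influence the source, he may ask for any pattern, and his objective is fixed by the model. The new step in this paper is to make a passive source of order $m+1$ evaluate a prescribed automaton on Bob's queries. The construction borrows the invariant-polytope view of hidden Markov processes [12] and the use of predictions as state coordinates [13]. We then apply it to two known objects: the lattice energy of [4], [5] and the encoding of Post's correspondence problem in [14], [9].

*b) Contributions.* Theorem 1 realizes any weighted automaton with small weights as a Q/H problem of order $m+1$. Theorem 2 deduces that an optimal static sequence can be Sturmian of any irrational slope, with every cycle strictly suboptimal. Theorem 3 deduces that exact optimality of a fixed query is undecidable. These results use large finite alphabets, and for $m\ge2$ the sources have forbidden transitions. Theorem 4 shows that, for positive transition probabilities, long cycles remain nearly optimal among static sequences.

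*Notation:* We write $[n]=\{1,\dots,n\}$ and $a_i^k=(a_i,\dots,a_k)$. Logarithms are natural, $\mathbb 1(\cdot)$ is an indicator, and $\|\cdot\|$ is the maximum norm.

## II. Problem Formulation

### A. The Q/H Setup

Two sources $P_1,P_2$ share a finite alphabet $\mathcal Z$. Each is specified by an $\ell$-step transition kernel and a fixed initial context. Alice observes source 1 with probability $\pi_0$ and source 2 otherwise. The query $\mathbf Q_i\in\mathcal Z^m$ is answered by
$$T_i=\min\{t>T_{i-1}:\ t\ge m,\ Z_{t-m+1}^t=\mathbf Q_i\},\qquad T_0=0.$$
We call $\Delta T_i=T_i-T_{i-1}$ the $i$-th gap. Patterns that cannot occur are never answered, and we exclude them.

An adaptive strategy chooses $\mathbf Q_i$ as a function of $T_1,\dots,T_{i-1}$. A static strategy uses a predetermined sequence $\mathbf q$. A *fixed query* is a constant sequence.

### B. The Error Exponent

Fix $\pi_0\in(0,1]$ and $\epsilon_1\in(0,\frac12)$ throughout. Let $\alpha_n$ and $\beta_n$ be the error probabilities under $P_1$ and $P_2$ of Bob's decision after $n$ hits. Subject to $\limsup_n\alpha_n\le\epsilon_1$, his exponent is
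$$\limsup_{n\to\infty}\frac{-\log\beta_n}{\mathbb E\,T_n},\qquad \mathbb E=\pi_0\mathbb E_1+(1-\pi_0)\mathbb E_2 .$$
This is the definition in [1], up to index shifts that do not affect our results.

Let $e(\mathbf q)$ be the best exponent with the static sequence $\mathbf q$, and let $e_{\rm st}=\sup_{\mathbf q}e(\mathbf q)$. Let $e^*$ be the supremum over all adaptive strategies.

### C. Weighted Automata and a Binary Example

A weighted automaton of dimension $r$ over a finite set $\mathcal A$ of *letters* consists of a row vector $\lambda\in[-1,1]^r$, real $r\times r$ matrices $(M_a)_{a\in\mathcal A}$ and a column vector $\rho$. A nonempty word $w$ of length $k$ has weight
$$F(w)=\lambda M_{w_1}\cdots M_{w_k}\rho.$$
The *score* $s(\mathbf a)$ of a sequence $\mathbf a\in\mathcal A^{\mathbb N}$ is defined by
$$S_n(\mathbf a)=\sum_{1\le i\le k\le n}F(a_i^k),\qquad s(\mathbf a)=\limsup_{n\to\infty}\frac{S_n(\mathbf a)}n .$$
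Set
$$p=\frac1{2|\mathcal A|},\qquad K=3|\mathcal A|(r+1),\qquad \gamma=\frac1{16K}.$$
The automaton is *small* if all entries of the $M_a$ and of $\rho$ are at most $\gamma^4/r$ in absolute value. In that case $\|xM_a\|\le\gamma^4\|x\|$, $|x\rho|\le\gamma^4\|x\|$ and $|S_n|\le\gamma^4n$.

For example, take $\mathcal A=\{0,1\}$, $r=3$, $\delta=\gamma^4/3$, $h\in[0,1]$ and
$$\lambda=(1,0,0),\qquad M_a=\delta\begin{pmatrix}0&a&ah\\0&1&-a\\0&0&0\end{pmatrix},\qquad \rho=(0,0,\delta)^{\mathsf T}.$$
Then $F(w)=\delta^2hw_1$ for $k=1$, and $F(w)=-\delta^{k+1}w_1w_k$ for $k\ge2$. Hence
$$\delta^{-2}S_n(\mathbf a)=h\sum_{i\le n}a_i-\sum_{i<k\le n}\delta^{k-i}a_ia_k .\tag{1}$$
Each 1 earns a reward, and nearby 1s repel each other.

## III. Theoretical Analysis

We identify a letter $a$ with the pattern consisting of $m$ copies of $a$. The sources in the first theorem are built in Section IV, and the proof is completed in Appendix A.

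**Theorem 1.** *Fix $m$, $\mathcal A$ and $r$. There are a finite alphabet $\mathcal Z\supset\mathcal A$ and constants $c_1>0$, $c_2\in(\frac12,1]$ with the following property. Put $\Phi(s)=c_1/(c_2-s)$. For every small automaton of dimension $r$ over $\mathcal A$, there are two $(m+1)$-step Markov sources on $\mathcal Z$ such that:*

*(i) $e(\mathbf a)=\Phi(s(\mathbf a))$ for every $\mathbf a\in\mathcal A^{\mathbb N}$.*

*(ii) $e(\mathbf q)\le e(\hat{\mathbf q})$ for every static $\mathbf q$, where $\hat{\mathbf q}$ replaces each non-letter query by one fixed letter.*

*(iii) If $F(w)\le0$ for all nonempty $w$, then $e^*\le\Phi(0)$.*

*The sources have the same support and are irreducible on it. Their transition probabilities are obtained from the automaton by rational operations. For $m=1$ they are all positive.*

Since $\Phi$ is strictly increasing, optimizing static queries amounts to maximizing the score. Applying this to (1) gives the next result, proved in Appendix B.

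**Theorem 2.** *For every $m$ there is a finite alphabet on which the following holds. For each irrational $\omega\in(0,1)$, there are two $(m+1)$-step Markov sources for which the Sturmian query sequence*
$$a_i=\lfloor i\omega\rfloor-\lfloor(i-1)\omega\rfloor$$
*attains $e_{\rm st}$, while every eventually periodic $\mathbf q$ has $e(\mathbf q)<e_{\rm st}$.*

One might still hope for an effective description of the optimum that allows aperiodic sequences. The next theorem, proved in Appendix C, shows that even optimality of a constant sequence cannot be recognized.

**Theorem 3.** *For every $m$ there is a finite alphabet on which the following holds. Given two $(m+1)$-step Markov sources with rational transition probabilities, it is undecidable whether some fixed query attains $e^*$. The same is true with $e_{\rm st}$ in place of $e^*$.*

*Moreover, among instances where a periodic sequence beats all fixed queries, the least period needed to do so has no computable upper bound in terms of the instance.*

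For $m=1$, Theorems 2 and 3 hold within the class of second-order chains with positive transition probabilities. The last theorem, proved in Appendix D, shows that an approximate form of [1, Theorem 1] survives for positive chains of every order.

**Theorem 4.** *Let $m$ and $\ell$ be arbitrary, and let both sources be $\ell$-step Markov with all transition probabilities at least $c>0$. There is a constant $C$, depending only on $(c,\ell,m)$, such that for each $L\ge2$ some sequence of period $L$ has exponent at least $e_{\rm st}-C/L$. If the transition probabilities and $\pi_0$ are rational, $e_{\rm st}$ can be computed to any prescribed accuracy.*

**Remark 1.** For positive sources, the maximum over cycles in [1] thus becomes a supremum over periodic sequences. Theorem 2 shows that this supremum need not be attained.

**Remark 2.** The alphabets in Theorems 1–3 are very large and depend on $m$ and $\pi_0$. For $m\ge2$ the sources emit frames of fixed length and are therefore periodic chains. The sources in Theorem 2 involve one real parameter, which we do not claim is rational.

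## IV. Construction of the Sources

We first build a second-order chain of *tokens* with prescribed waiting times for letters. We then write the tokens into a stream in which every non-letter pattern is rare. Put $\theta_1=0$ and $\theta_2=\gamma^4$, and fix a hypothesis $j\in\{1,2\}$.

*States.* A state is a vector $v\in[-1,1]^K$ divided into blocks
$$v_{a,t}=(u_{a,t},y_{a,t})\in\mathbb R\times\mathbb R^r,\qquad a\in\mathcal A,\ t\in[3].$$
We set $v_{a,t}=0$ for $t\ge4$. The block $v_{a,t}$ will control the event that the next $a$ arrives in $t$ steps. For $x\in[-1,1]^r$, define the state $V_j(x)$ by
$$V_j(x)_{a,1}=\gamma^{-1}(\theta_j,0),\quad V_j(x)_{a,2}=\gamma^{-2}(-(1-p)\theta_j,0),\quad V_j(x)_{a,3}=\gamma^{-3}(x\rho,xM_a).$$
Smallness gives $\|V_j(x)\|\le\gamma$.

*Tokens.* A token is a letter or a *carrier* $(\sigma,i)\in\{\pm1\}\times[K]$. In state $v$, the letter $a$ is emitted with probability $p_a(v)$ and leads to the state $V_j(x_a(v))$, where
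$$p_a(v)=p+\gamma u_{a,1},\qquad x_a(v)=\lambda M_a+\frac{\gamma\,y_{a,1}}{p_a(v)}.$$
Since $\gamma\le p/48$, we have $p_a(v)\ge p/2$ and $\|x_a(v)\|\le1$. The remaining probability $p_*(v)=1-\sum_ap_a(v)$ is at least $\frac14$.

Define $\eta(v)\in\mathbb R^K$ by
$$\eta(v)_{a,t}=\gamma v_{a,t+1}-\sum_{b\in\mathcal A\setminus\{a\}}p_b(v)\,V_j(x_b(v))_{a,t},$$
so that $\|\eta(v)\|\le2\gamma$. Number the coordinates by $[K]$. The carrier $(\sigma,i)$ is emitted with probability
$$\frac{p_*(v)}{2K}+\frac{\sigma\,\eta(v)_i}2\ \ge\ \gamma ,$$
and leads to $\sigma$ times the $i$-th unit vector.

The carrier probabilities sum to $p_*(v)$, and the carriers contribute exactly $\eta(v)$ to the mean of the next state $v'$. Therefore
$$\mathbb E_j\big[v'_{a,t}\,\mathbb 1(\text{token}\ne a)\mid v\big]=\gamma\,v_{a,t+1}.\tag{2}$$

The state is a function of the last two tokens. Indeed, a carrier determines the state, and so does a letter following a known carrier. After any letter, all $y_{a,1}$ vanish, so a subsequent letter $a$ leads to $V_j(\lambda M_a)$. The tokens $X_1,X_2,\dots$ thus form a second-order chain with all transition probabilities at least $\gamma$. We fix $X_{-1}$ and $X_0$ to be carriers.

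*The stream.* Token $X_k$ is written as frame $k$, of length $f$. The *tags* below are uniform on $[R]$ and independent of each other and of the tokens. The integer $R\ge2$ is chosen in Appendix A.

- If $m=1$, then $f=1$. A letter is written as itself, and a carrier as $(X_k,\text{tag})$.
- If $m\ge2$, then $f=m+1$. Position $i$ of the frame holds $X_k$ when $X_k$ is a letter and $i\le m$. Otherwise it holds $(X_{k-1},X_k,i,\text{tag})$.

For $m=1$ the stream is a second-order chain with positive transitions. For $m\ge2$, any $m+1$ consecutive symbols include a tagged one. The last tagged symbol and the letters after it determine the position in the frame and the last two tokens, so the stream has order $m+1$. Irreducibility and equality of supports hold because every token string has positive probability from every state.

**Lemma 1.** *Start the token chain at $V_j(x)$. Let $G$ be the number of tokens up to and including the next $a$. Let $\xi$ be the value of $x_a(\cdot)$ at that step, so that the new state is $V_j(\xi)$. Then*
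$$P_j(G=t)=\begin{cases}p+\theta_j,&t=1,\\ p(1-p)-\theta_j,&t=2,\\ p(1-p)^2+x\rho,&t=3,\\ p(1-p)^{t-4}\big((1-p)^3-x\rho\big),&t\ge4,\end{cases}\tag{3}$$
$$\mathbb E_j[\xi\,\mathbb 1(G=t)]=P_j(G=t)\,\lambda M_a+\mathbb 1(t=3)\,xM_a .\tag{4}$$
*In particular,*
$$\mathbb E_jG=\frac{1-x\rho}p-\theta_j,\qquad \mathbb E_j\xi=(\lambda+x)M_a.\tag{5}$$

*Proof.* Let $v^{(k)}$ be the state after $k$ tokens, with $v^{(0)}=v$. Iterating (2) gives
$$\mathbb E_j\big[v^{(t-1)}_{a,1}\mathbb 1(G\ge t)\big]=\gamma^{t-1}v_{a,t}.$$
By the definitions of $p_a$ and $x_a$,
$$P_j(G=t)=p\,P_j(G\ge t)+\gamma^tu_{a,t},\qquad \mathbb E_j[(\xi-\lambda M_a)\mathbb 1(G=t)]=\gamma^ty_{a,t}.$$
Substituting $v=V_j(x)$ gives (3) and (4). Summation gives (5). ∎

The hypotheses differ only at waits 1 and 2, while the automaton acts only at longer waits. Consecutive letter queries therefore each yield the same information, and the automaton determines how long they take.

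## V. Conclusion

The condition $\ell\le m$ in the cyclic characterization of [1] cannot be relaxed to $\ell\le m+1$ over general finite alphabets. At that order, optimal static sequences can be forced to be aperiodic, and exact optimality of a fixed query is undecidable. For positive sources, periodic sequences still approximate the static optimum. It remains open whether the same failures occur for binary sources with $\ell=m+1$, and whether rational sources can lack a periodic optimum.

## Appendix A: Proof of Theorem 1

We use two standard facts about the log-likelihood ratio $\Lambda$ of $P_1$ to $P_2$. The test that accepts $P_1$ when $\Lambda\ge\kappa$ has $\beta\le e^{-\kappa}$. Conversely, every test satisfies $\beta\ge e^{-\kappa}(1-\alpha-P_1(\Lambda>\kappa))$, so
$$\alpha\le\tfrac12\ \text{ and }\ P_1(\Lambda>\kappa)\le\tfrac14\quad\Longrightarrow\quad-\log\beta\le\kappa+\log4.\tag{6}$$

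In this appendix, $C$ denotes constants depending only on $m$, $|\mathcal A|$ and $r$. They depend on neither $R$ nor the automaton.

A pattern that can occur either is a letter or contains a tagged symbol. Call the latter patterns *rare*. Let $N_n$ be the number of rare queries among the first $n$, and let $W_n$ be the sum of their gaps. A *run* is a maximal block of consecutive queries of one kind.

Let $k_i$ be the frame containing $T_i$, with $k_0=0$, and put $G_i=k_i-k_{i-1}$. After a letter query $i$, the state is $V_j(\xi_i)$ with $\xi_i$ as in Lemma 1. Call $i\ge2$ *clean* if $\mathbf Q_{i-1}$ and $\mathbf Q_i$ are both letters. At a clean index, $\Delta T_i=fG_i$ and Lemma 1 applies with $x=\xi_{i-1}$. At most $2N_n+1$ indices in $[n]$ are not clean.

Steps 1 and 2 apply to every adaptive strategy.

**Step 1: Rare queries are slow.** Call a rare query $i$ *fresh* if its hit window contains a tag emitted after $T_{i-1}$. For $m=1$ all rare queries are fresh.

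For $m\ge2$, the first query of a rare run is fresh, because the preceding hit window, if any, contains no tag. If a rare query is not fresh, only untagged symbols are emitted during $(T_{i-1},T_i]$. The stream has at most $m$ consecutive untagged symbols, so this happens at most $m$ times in a row. Thus at least $N_n/(m+1)$ queries are fresh.

During a fresh query, the source emits one of the at most $m$ tags appearing in that query. Each emitted symbol does so with conditional probability at most $m/R$. Summing over the times at which a rare query is pending gives
$$\mathbb E_jN_n\le \frac{m(m+1)}R\,\mathbb E_jW_n.\tag{7}$$

**Step 2: An upper bound on the information.** Let $\psi(t)$ be the logarithm of the ratio of (3) for $j=1$ to (3) for $j=2$. It does not depend on $x$, and it vanishes for $t\ge3$. Set
$$d=p\,\psi(1)+p(1-p)\,\psi(2).$$
This is the divergence between the two laws of $\min(G,3)$, so $d>0$.

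By (3) and (4), there are matrices $\Gamma_{j,a}(t)$ satisfying
$$\mathbb E_j[(1,\xi)\mathbb 1(G=t)]=(1,x)\Gamma_{j,a}(t),\qquad \Gamma_{1,a}(t)=e^{\psi(t)}\Gamma_{2,a}(t).$$
Multiplying these matrices shows that, from the states $V_j(0)$, successive token waits $t_1,t_2,\dots$ for any list of letters have log-likelihood ratio exactly $\sum_i\psi(t_i)$.

Give Bob the additional data $(X_{k_i-1},X_{k_i})$ whenever $\mathbf Q_i$ or $\mathbf Q_{i+1}$ is rare. Let $\Lambda_n$ be the log-likelihood ratio of this enlarged transcript. A fixed transcript determines all the queries. By the Markov property, its probability has one factor for each letter run and one for each rare query. Each factor is conditioned on the preceding hit and the last two tokens, which are known. We bound the two kinds of factor separately.

*Letter runs.* The first query may be answered within the current frame. In that case its answer is already determined, and we discard it. The remaining answers specify successive waits for letters among future tokens.

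Changing the starting state affects only the next two token transitions. Replacing it by $V_j(0)$ therefore changes the probability by a factor in $[\gamma^2,\gamma^{-2}]$.

Suppose the last two tokens are revealed at the end of the run. The last one is the queried letter. The one before it is either already known, or constrained only to differ from that letter. In the second case, each allowed value has conditional probability at least $\gamma^2$. Hence the run contributes at most $C+\sum\psi(G_i)$ to $\Lambda_n$, where the sum is over its clean indices.

*Rare queries.* A rare pattern can end at only one residue modulo $f$. Since $f\ge m$, its candidate windows are disjoint. Suppose the observed gap is $t$. Let $E$ be the event that the pattern occurs in the observed window, with the revealed tokens, and does not occur in the first candidate window if that is a different window.

Each window depends on at most three tokens. Thus $E$ depends on tags and on at most six future tokens. Every joint value of these tokens has probability at least $\gamma^6$, so $P_1(E)\le\gamma^{-6}P_2(E)$.

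The observation further requires that the pattern be absent from at most $t$ intermediate candidate windows. Given all tokens and the tags outside them, these windows match independently, each with probability at most $1/R$. The factor is therefore at most $P_1(E)$ under $P_1$ and at least $P_2(E)(1-1/R)^t$ under $P_2$. It contributes at most $C+2t/R$ to $\Lambda_n$.

Adding the contributions gives
$$\Lambda_n\le nd+|H_n|+C(N_n+1)+\frac{2W_n}R,\qquad H_n=\sum_{i\le n\text{ clean}}(\psi(G_i)-d).$$
By (3), $H_n$ is a $P_1$-martingale with bounded increments, so $\mathbb E_1|H_n|\le C\sqrt n$. Apply Markov's inequality to the nonnegative terms after $nd$, and use (6) and (7). For all large $n$,
$$-\log\beta_n\le nd+C\sqrt n+\frac CR\,\mathbb E_1W_n.\tag{8}$$

**Step 3: Static strategies.** Set
$$c_1=pd/f,\qquad c_2=1-p(1-\pi_0)\gamma^4.$$
Let $\mathbf a=\hat{\mathbf q}$, and define $x_0=0$ and $x_i=(\lambda+x_{i-1})M_{a_i}$. Then $\|x_i\|\le1$ and $S_n(\mathbf a)=\sum_{i\le n}x_i\rho$. At clean indices, (5) gives
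$$\mathbb E\,\Delta T_i=\frac fp\big(c_2-(\mathbb E\,\xi_{i-1})\rho\big),\qquad \mathbb E\,\xi_i-x_i=(\mathbb E\,\xi_{i-1}-x_{i-1})M_{a_i}.$$
The differences $\mathbb E\,\xi_i-x_i$ decay geometrically along each letter run. Put $U_n=\frac fp(c_2n-S_n(\mathbf a))$. Counting the clean gaps and the rare gaps, we obtain
$$\mathbb E\,T_n\ge U_n+\mathbb E\,W_n-C(\mathbb E\,N_n+1).\tag{9}$$
For large $R$, (7) turns this into $\mathbb E\,T_n\ge U_n-C+\frac{\pi_0}2\mathbb E_1W_n$. Together with (8), for large $n$,
$$\frac{-\log\beta_n}{\mathbb E\,T_n}\le\max\left\{\frac{nd+C\sqrt n}{U_n-C},\ \frac{2C}{\pi_0R}\right\}.\tag{10}$$
The first term has limit superior $\Phi(s(\mathbf a))\ge c_1/2$. Fix $R$ so large that the second term is at most $c_1/2$. This choice does not depend on the automaton, and it gives $e(\mathbf q)\le\Phi(s(\mathbf a))$.

If all queries are letters, the same calculation gives $\mathbb E\,T_n=U_n+O(1)$. By (3), the observed variables $\min(G_i,3)$, $i\ge2$, are IID under each hypothesis, with divergence $d$. The Chernoff–Stein lemma supplies tests with $\alpha_n\le\epsilon_1$ and $-\log\beta_n=nd+o(n)$. This proves (i) and (ii).

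**Step 4: Adaptive strategies when $F\le0$.** For a letter query $i$, put $\hat\xi_i=\mathbb E_j[\xi_i\mid T_1,\dots,T_i]$. At clean indices, (4) gives
$$\hat\xi_i=\lambda M_{\mathbf Q_i}+\kappa_i\,\hat\xi_{i-1}M_{\mathbf Q_i},\qquad \kappa_i=\frac{\mathbb 1(G_i=3)}{P_j(G_i=3\mid T_1,\dots,T_{i-1})}.$$
The denominator is at least $p/4-\gamma^4\ge2\gamma^4$, so $0\le\kappa_i\gamma^4\le\frac12$.

Unroll the recursion to the first index $i_0$ of the run. This writes $\hat\xi_i\rho$ as a nonnegative combination of values of $F$, plus a remainder of size at most $2^{-(i-i_0)}$. Since $F\le0$, the values $\hat\xi_{i-1}\rho$ sum to at most 2 over the clean indices of each run.

By (5), inequality (9) now holds with $U_n=fc_2n/p$. Then (10) gives $e^*\le\Phi(0)$, proving (iii). ∎

## Appendix B: Proof of Theorem 2

Use the automaton of Section II-C. If $\mathbf q$ is eventually periodic, so is $\hat{\mathbf q}$. By Theorem 1, it suffices to choose $h$ so that the Sturmian sequence maximizes the score and no eventually periodic sequence does. We follow the convexity argument of [4], [5].

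For $j\ge1$, set
$$n_j=\lfloor j/\omega\rfloor,\qquad B_j=(1-\delta)\delta^{n_j},\qquad A_j=\delta^{n_j}+n_jB_j .$$
By strict convexity, every integer $t$ satisfies
$$\delta^t\ge A_j-B_jt,\quad\text{with equality exactly when }t\in\{n_j,n_j+1\}.\tag{11}$$
Choose $h=\sum_jA_j$. The $n_j$ are distinct positive integers, so $0<h\le\sum_{t\ge1}(t+1)\delta^t<1$.

Let the 1s of a sequence in $[n]$ be at $z_1<\dots<z_k$. The distances $z_{i+j}-z_i$ sum over $i$ to at most $jn$. Hence (11) gives
$$\sum_i\delta^{z_{i+j}-z_i}\ge(k-j)A_j-jnB_j .\tag{12}$$
This also holds for $j\ge k$, when the sum is empty. Summing over $j$ and using (1), we find
$$s(\mathbf a)\le s^*:=\delta^2\sum_{j\ge1}jB_j .$$

For the Sturmian sequence, $z_i=\lceil i/\omega\rceil$, so every $z_{i+j}-z_i$ lies in $\{n_j,n_j+1\}$. For $j<k$ these distances sum to $jn-O(j^2)$, and the slack in (12) is $O(j^2B_j)$. This is summable in $j$. The total slack from $j\ge k$ tends to zero, because $k=\lfloor n\omega\rfloor$ and $A_j,B_j$ decay exponentially. The score is therefore $s^*$.

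Now take an eventually periodic sequence. Its density of 1s is a rational number $y\ne\omega$. If $y=0$, its score is $0<s^*$.

If $y>0$, choose $j$ with $|j/y-j/\omega|>1$. The distances $z_{i+j}-z_i$ are eventually periodic in $i$, with mean $j/y\notin[n_j,n_j+1]$. Some value outside $\{n_j,n_j+1\}$ thus occurs with positive frequency. By (11), the slack in (12) grows linearly in $n$, and the score is below $s^*$. ∎

## Appendix C: Proof of Theorem 3

We use the following theorem from [15]. Given two morphisms $g_1,g_2:[7]^*\to\{1,2\}^*$, it is undecidable whether some nonempty word $w$ satisfies $g_1(w)=g_2(w)$. Call such a word a *solution*.

Let $\nu_i(w)$ be the integer with base-3 expansion $g_i(w)$, where the empty string has value 0. Distinct strings over $\{1,2\}$ have distinct values. Appending $a\in[7]$ to $w$ gives
$$\nu_i(wa)=3^{|g_i(a)|}\nu_i(w)+\nu_i(a).$$
Thus the row vector $\zeta(w)=(\nu_1(w),\nu_2(w),1)$ satisfies $\zeta(wa)=\zeta(w)J_a$ for an integer matrix $J_a$. The quantity
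$$\chi(w)=1-2(\nu_1(w)-\nu_2(w))^2$$
is a linear function of $\zeta(w)\otimes\zeta(w)$. It equals 1 on solutions and is negative on other nonempty words.

Take $\mathcal A=[7]\cup\{\#\}$ and $r=12$. The coordinates are *start*, *open*, *end* and a nine-dimensional block. The matrices act as follows, with all other entries zero.

- The letter $\#$ sends *start* to *open*, and maps the block to *end* by the linear function defining $\chi$.
- A letter $a\in[7]$ sends *open* to $\zeta(a)\otimes\zeta(a)$, and acts on the block by $J_a\otimes J_a$.

Let $\lambda$ select *start* and let $\rho$ select *end*. Then $F(\#w\#)=\chi(w)$ for nonempty $w\in[7]^*$, and $F$ vanishes on all other words. Multiply the matrices and $\rho$ by a positive rational that makes the automaton small. This preserves the signs of $F$.

Theorem 1 now produces, effectively, two rational sources over a fixed alphabet. Constant letter sequences have score zero, so by (i) and (ii) the best fixed query has exponent $\Phi(0)$.

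If there is no solution, then $F\le0$, and (iii) gives $e^*=e_{\rm st}=\Phi(0)$. If $w$ is a solution, then $\#w\#w\cdots$ has positive score, and (i) gives $e^*\ge e_{\rm st}>\Phi(0)$. Both decision problems are therefore undecidable.

Finally, suppose a sequence $\mathbf q$ of period $L$ beats all fixed queries. Then $\hat{\mathbf q}$ has period $L$ and positive score. It must contain a word $\#w\#$ in which $w$ is a solution, and necessarily $|w|<L$. A computable bound on $L$ would allow an exhaustive search for solutions, contradicting [15]. ∎

## Appendix D: Proof of Theorem 4

We may assume $\ell\ge m$ and $|\mathcal Z|\ge2$. A *context* is the string of the last $\ell$ symbols. Here $C$ denotes constants that can be computed from $(c,\ell,m)$. For each pattern, fix a reference context ending in it.

Let $w=(\mathbf q_1,\dots,\mathbf q_L)$ be a block of queries. Start the source from the reference context of $\mathbf q_1$ and ask $\mathbf q_2,\dots,\mathbf q_L$. Let $\Lambda_w$ be the log-likelihood ratio of the resulting gaps, and let $\tau_w$ be their sum. Both are functions of the gaps. Define
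$$D(w)=\mathbb E_1\Lambda_w,\qquad t(w)=\mathbb E\,\tau_w,\qquad \mu_L=\max_w\frac{D(w)}{t(w)}.$$

*Splitting.* From two contexts ending in the same pattern, the gaps are the same function of the future symbols. The context affects only $\ell$ transitions, so the two gap laws agree within a factor $c^{-\ell}$. Consequently, cutting a list of gaps in two and evaluating the second part from its reference context changes the log-likelihood ratio by at most $C$.

A possible list of gaps with sum $\tau$ has probability at least $c^\tau$ under both hypotheses. Its log-likelihood ratio is therefore at most $C\tau$ in absolute value.

*Coupling.* While $\mathbf q$ is pending, consider the word formed by $\ell$ copies of a symbol different from the last symbol of $\mathbf q$, followed by $\mathbf q$. The source emits this word next with probability at least $c^{\ell+m}$. All gaps thus have uniformly geometric tails. In particular $D(w)\le CL$, and since $t(w)\ge L-1$, we have $\mu_L\le C$.

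Run two independent copies of one source, query by query, from contexts ending in $\mathbf q_1$. At each query, both emit the word above with probability at least $c^{2(\ell+m)}$, and they then have the same context at the hit. From that point let them coincide.

The expected time spent before coupling is at most $C$. Split both gap lists at the coupling index. It follows that the expectations of $\Lambda_w$ and $\tau_w$ change by at most $C$ when the reference context is replaced by any other context ending in $\mathbf q_1$.

*Conclusion.* Cut a static sequence into blocks $w_1,w_2,\dots$ of length $L$, and put $k=\lfloor n/L\rfloor$. Let $\Lambda_n$ be the log-likelihood ratio of the first $n$ hit times. By splitting,
$$\Big|\Lambda_n-\sum_{i\le k}\Lambda_{w_i}\Big|\le C(k+1+\tau'),$$
where $\tau'$ is the sum of the first gap of each block and the fewer than $L$ gaps left at the end.

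For fixed $L$, the variables $\Lambda_{w_i}$ and the gaps have bounded second moments. By coupling, the $P_1$-conditional mean of $\Lambda_{w_i}$, given the stream up to the first hit of its block, is within $C$ of $D(w_i)$. The martingale weak law now gives, with $P_1$-probability tending to one,
$$\Big|\Lambda_n-\sum_{i\le k}D(w_i)\Big|\le Ck .$$
Coupling also gives $\big|\mathbb E\,T_n-\sum_{i\le k}t(w_i)\big|\le Ck$ for large $n$.

Since $\mathbb E\,T_n\ge kL$ and $\mu_L\le C$, (6) yields $e(\mathbf q)\le\mu_L+C/L$ for every static $\mathbf q$. Repeating a block that attains $\mu_L$ and using a threshold test achieves at least $\mu_L-C/L$. This proves the approximation claim and shows that $|e_{\rm st}-\mu_L|\le C/L$.

For rational data, $D(w)$ and $t(w)$ are series with computable terms and computable geometric tail bounds. Hence $\mu_L$, and with it $e_{\rm st}$, can be computed to any accuracy. ∎
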